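# Asymptotically Optimal Dual Decomposition over Undirected Networks with Fixed Delays

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider agents that minimize a sum of convex functions over a network with fixed, known delays, each solving one Lagrangian subproblem per time step. The dual function is assumed to be $G$-Lipschitz, with a maximizer within distance $R$ of the starting point. Terelius, Topcu and Murray bounded the dual error after $T$ steps by $RG\sqrt{(1+2D)/(T+1)}$, where $D$ is the largest round-trip time. For undirected networks, we give an algorithm with the same communication cost and error at most $2RG(1/\sqrt T+\bar d/(4T))$, where $\bar d\le D$ is a root-mean-square round-trip time. The factor 2 can be dropped if the feasible set is a product of balls. For such sets in high dimension, we determine the best worst-case error of all randomized subproblem-based methods, on every undirected network, up to a factor $1+o(1)$ as $D/T\to0$. It is given by a variational formula and attained by running the algorithm in stages. On directed networks, our upper and lower bounds differ by a factor of at most $2+o(1)$.

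**Keywords:** Dual decomposition, Communication delays, Wave variables, Oracle complexity

## 1. INTRODUCTION

Dual decomposition lets agents reach a joint decision through prices. Each agent responds to its price by solving a private subproblem, and the prices are adjusted until the responses agree. In a multi-hop network the responses arrive late, and we ask how much accuracy this must cost.

Terelius et al. (2011) analyzed the dual subgradient method with such delays. With the best constant step size, their Theorem 5 bounds the dual error after $T$ steps by

$$RG\sqrt{\frac{1+2D}{T+1}}.\tag{1}$$

For $D=0$, this is the optimal centralized bound (Drori and Teboulle, 2016).

Later work on primal subgradient methods confined the effect of the network to a term of order $1/T$, see Lan et al. (2020) and Scaman et al. (2018). Yarmoshik et al. (2026) obtained such rates under coupled constraints, which is the form of our dual problem. These are the closest results to ours, and the two-term shape of the rate is due to this line of work. Their bounds depend on the diameter or the spectrum of the network. The accompanying lower bounds of Scaman et al. concern linear-span methods and match at best up to constant factors. Uribe et al. (2018) obtain fast dual rates by regularizing the subproblems, which changes the oracle. Even et al. (2021) treat heterogeneous delays for smooth, strongly convex objectives.

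We make two contributions, both for fixed delays and a Lipschitz dual function.

- For every horizon, Corollary 7 replaces the factor $\sqrt{1+2D}$ in (1) by a constant of at most 2, plus a term of order $1/T$ in the error that depends on a root-mean-square delay.
- Theorem 13 identifies the optimal error, including its leading constant, on every undirected network when $T/D$ is large. The problem class consists of high-dimensional problems on products of balls. The result covers the intermediate range in which computation and delay both matter.

The algorithm communicates through wave variables. These come from teleoperation (Anderson and Spong, 1989; Niemeyer and Slotine, 1991). Hatanaka et al. (2018) used them to prove asymptotic convergence of a continuous-time distributed gradient method with delays, and the energy balance in Lemma 4 is the standard one from that literature. Our update between stages follows the proximal extragradient idea of Solodov and Svaiter (1999). The lower bound builds on the hidden-direction arguments of Nemirovski (1994) and Woodworth and Srebro (2016), and on the chain construction of Arjevani and Shamir (2015).

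Section 2 sets up the problem and Section 3 presents the algorithm. Sections 4 and 5 bound its error and its communication. Section 6 determines the optimal rate, and Section 7 evaluates it on examples.

## 2. PROBLEM FORMULATION

The agents $\mathcal V=\{1,\dots,N\}$, $N\ge2$, wish to solve

$$f^*:=\min_{x\in X}\sum_{j=1}^N f^j(x),$$

where $X\subseteq\mathbb R^n$ is non-empty, closed and convex, and the convex function $f^j:\mathbb R^n\to\mathbb R$ belongs to agent $j$. The variable is split into blocks $x_i\in\mathbb R^{n_i}$, $n_i\ge0$, and agent $i$ *owns* block $i$. Superscripts refer to agents and subscripts to blocks. All norms are Euclidean, and $\sum_{(i,j)}$ runs over ordered pairs of distinct agents.

For local copies $\mathbf x=(x^1,\dots,x^N)\in X^N$, let $g(\mathbf x)$ be the vector of disagreements $x^i_i-x^j_i$, $i\ne j$. A dual vector $\lambda=(\lambda_{ij})$ assigns to agent $j$ the *price* $p^j(\lambda)\in\mathbb R^n$, with blocks

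$$p^j_i(\lambda):=\lambda_{ij}\quad(i\ne j),\qquad p^j_j(\lambda):=-\sum_{l\ne j}\lambda_{jl}.$$

Notice that $\sum_jp^j(\lambda)=0$. The Lagrangian is

$$L(\mathbf x,\lambda):=\sum_jf^j(x^j)+\langle\lambda,g(\mathbf x)\rangle=\sum_j\left(f^j(x^j)-\langle p^j(\lambda),x^j\rangle\right).$$

The *subproblem* of agent $j$ at price $p$, and the dual function, are

$$h^j(p):=\sup_{x\in X}\left\{\langle p,x\rangle-f^j(x)\right\},\qquad q(\lambda):=-\sum_jh^j(p^j(\lambda)).$$

The solutions of the subproblem are the subgradients of $h^j$ at $p$. We write $q^*:=\sup_\lambda q(\lambda)$.

Each link has a positive integer delay. Let $\delta_{ij}$ be the smallest total delay of a path from $i$ to $j$, with $\delta_{ii}=0$. A solution computed by $i$ at step $s$ can influence the price used by $j$ at step $t$ only if $s+\delta_{ij}<t$. Define

$$d_{ij}:=\delta_{ij}+\delta_{ji},\qquad\tau_{ij}:=\max(\delta_{ij},\delta_{ji}),\qquad\Delta:=\max_{i,j}\delta_{ij}.$$

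Thus $d_{ij}/2\le\tau_{ij}\le d_{ij}$. The network is *undirected* if every link works in both directions with the same delay, and then $\tau_{ij}=d_{ij}/2$.

## 3. DUAL OPTIMIZATION ALGORITHM

Each agent adjusts its price to its own solutions without waiting for the others. The prices then no longer sum to zero, and waves travelling along a tree control the imbalance.

For each block $i$, fix a tree $\mathcal T_i$ on $\mathcal V$, rooted at $i$, in which the lengths $\tau$ of the edges between $i$ and any $j$ add up to $\tau_{ij}$. In an undirected network we take a shortest-path tree. Otherwise we take the star centered at $i$, and route its edges over several hops.

The algorithm runs $m\ge1$ stages of $K$ steps. Its parameters are a scale $\alpha>0$, weights $w_1,\dots,w_m>0$ with sum one, and numbers $\rho_{ijk}\in(0,1)$. In stage $k$ we set

$$\eta_{ij}:=\frac{2\alpha w_k}{K\rho_{ijk}},\qquad z_{ij}:=\frac{\alpha w_k\tau_{ij}}{K(1-\rho_{ijk})}\quad(j\ne i),\qquad\eta_{ii}:=\sum_{j\ne i}\eta_{ij}.\tag{2}$$

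For an edge $\{j,l\}$ of $\mathcal T_i$, let $Z_{jl}$ be the sum of $z_{ij'}$ over the agents $j'$ that this edge separates from the root.

Stage $k$ starts from a dual vector $\lambda^{(k-1)}$ and a point $c^{(k-1)}\in\mathbb R^n$, where $\lambda^{(0)}=0$ and $c^{(0)}=0$. We describe block $i$, omitting the index $i$ from the auxiliary variables. At the steps $t=0,\dots,K-1$ of the stage, agent $j$ uses the price

$$p^j_i(t):=p^j_i(\lambda^{(k-1)})+\eta_{ij}c^{(k-1)}_i+y^j(t),\qquad y^j(0)=0,\tag{3}$$

and computes one solution $x^j(t)$ of its subproblem, which serves all blocks. Let $\tilde x^j(t):=x^j_i(t)-c_i^{(k-1)}$. For $t\le K-2$, the agent then computes

$$\begin{aligned}\xi^j(t)&:=\frac{\eta_{ij}\tilde x^j(t)-y^j(t)+\sum_lu_{jl}(t)}{\eta_{ij}+\sum_lZ_{jl}},\\y^j(t+1)&:=y^j(t)+\eta_{ij}\left(\xi^j(t)-\tilde x^j(t)\right),\\v_{jl}(t)&:=2Z_{jl}\xi^j(t)-u_{jl}(t).\end{aligned}\tag{4}$$

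Here $l$ ranges over the neighbors of $j$ in $\mathcal T_i$. The wave $v_{jl}(t)$ is sent to $l$. The received wave is $u_{jl}(t):=v_{lj}(t-\delta_{lj})$, with $u_{jl}(t):=0$ for $t<\delta_{lj}$.

The update between stages uses the constants

$$\mu_{ik}:=\sum_{j\ne i}\frac{4w_k^2}{K\rho_{ijk}},\qquad\nu_{ik}:=\sum_{j\ne i}\frac{\tau_{ij}^2w_k^2}{K^2(1-\rho_{ijk})},$$

$$M_{i0}:=\max_{1\le k\le m}\Big(\nu_{ik}+\sum_{l\le k}\mu_{il}\Big),\qquad M_{ik}:=M_{i,k-1}-\mu_{ik}.$$

Notice that $M_{ik}\ge\nu_{ik}>0$. With $\operatorname{av}_k$ denoting the average over the $K$ steps of stage $k$, we set

$$\begin{aligned}\lambda^{(k)}&:=\lambda^{(k-1)}+\alpha w_k\operatorname{av}_kg(\mathbf x(t)),\\c^{(k)}_i&:=\frac1{M_{ik}}\Big(M_{i,k-1}c_i^{(k-1)}-\frac{w_k}\alpha\operatorname{av}_k\sum_jp^j_i(t)\Big).\end{aligned}\tag{5}$$

To carry this out, owner $i$ collects $\sum_j\operatorname{av}_kx^j_i$ and $\sum_j\operatorname{av}_kp^j_i$ along $\mathcal T_i$, and then broadcasts $\operatorname{av}_kx^i_i$ and $c_i^{(k)}$. This takes a pause of $2\Delta$ steps, and is skipped after the last stage.

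With $\operatorname{av}:=\sum_kw_k\operatorname{av}_k$, the outputs are

$$\hat\lambda_{ij}:=\operatorname{av}p^j_i(t)\quad(i\ne j),\qquad\bar x^j:=\operatorname{av}x^j(t).$$

Agent $j$ knows $\hat\lambda_{ij}$ after

$$mK+2\Delta(m-1)-1\tag{6}$$

steps, since the last prices are available before the last subproblems are solved. The primal output takes one more step.

**Remark 1.** For $m=1$, the algorithm is the single loop (3)–(4), with no pauses.

We make the following assumptions.

**Assumption 1** (Dual Attainment). The function $q$ has a maximizer.

**Assumption 2** (Lipschitz Dual Function). The function $q$ is finite and $G$-Lipschitz.

**Assumption 3** (Initial Distance). Some maximizer satisfies $\|\lambda^*\|\le R$, where $R>0$.

**Assumption 4** (Finite Delays). $D:=\max_{i,j}d_{ij}<\infty$.

**Remark 2.** These are the assumptions of Terelius et al. (2011), with one difference. They bound the subgradients along the trajectory of their algorithm, whereas Assumption 2 bounds them everywhere, so that different algorithms can be compared. It holds for some $G$ whenever $X$ is compact. A starting point $\lambda(0)\ne0$ is reduced to zero by subtracting $\langle p^j(\lambda(0)),\cdot\rangle$ from $f^j$.

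## 4. CONVERGENCE ANALYSIS

Assumptions 1–4 are in force throughout. Let $B_i$ be the radius of the smallest ball containing the projection of $X$ on block $i$, and define

$$\Gamma:=2\Big(\sum_{(i,j)}B_i^2\Big)^{1/2}.$$

**Lemma 1.** The set $X$ is compact, $q$ is $\Gamma$-Lipschitz, and $\Gamma\le2G$. If $X$ is a product of centrally symmetric sets, one for each block, then $\Gamma\le G$.

**Proof.** For $\mathbf x\in X^N$ we have $L(\mathbf x,\lambda)\ge q(\lambda)\ge q(0)-G\|\lambda\|$. Taking $\lambda=-sg(\mathbf x)$ with $s\to\infty$ gives $\|g(\mathbf x)\|\le G$. Hence $X$ is bounded. Also $\|g(\mathbf x)\|\le\Gamma$, so $q$ is $\Gamma$-Lipschitz.

The center of the smallest ball containing a compact set is a convex combination of points of the set on the boundary of that ball. Thus there is a random point $x^i\in X$ with $\mathbb E\|x^i_i-y\|^2\ge B_i^2$ for every fixed $y$. Drawing $x^1,\dots,x^N$ independently gives $G^2\ge\mathbb E\|g(\mathbf x)\|^2\ge\Gamma^2/4$.

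In the product case, choose $x^i_i$ at distance $B_i$ from the center of symmetry, and let every other $x^j_i$ be the opposite point. Then $\|g(\mathbf x)\|=\Gamma$. □

We exclude the trivial case $\Gamma=0$, and translate $X$ so that $\|x_i\|\le B_i$ on $X$. For a dual vector $\lambda$ and $\omega\in\mathbb R^n$, let

$$\mathcal R_k(\lambda,\omega):=\operatorname{av}_k\sum_j\left\langle x^j(t)-\omega,\;p^j(t)-p^j(\lambda)\right\rangle.$$

**Lemma 2.** There is an $\omega$ with $\|\omega_i\|\le B_i$ for all $i$ such that, for all $\lambda$,

$$L(\bar{\mathbf x},\lambda)-q(\hat\lambda)\le\sum_kw_k\mathcal R_k(\lambda,\omega).$$

**Proof.** Let $\hat x^j$ solve the subproblem at $p^j(\hat\lambda)$, and let $\bar p^j:=\operatorname{av}p^j(t)$. By convexity,

$$f^j(\bar x^j)\le\operatorname{av}\left[\langle p^j(t),x^j(t)\rangle-h^j(p^j(t))\right],$$

$$h^j(p^j(\hat\lambda))\le\operatorname{av}h^j(p^j(t))+\langle\hat x^j,p^j(\hat\lambda)-\bar p^j\rangle.$$

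Adding these over $j$ gives

$$L(\bar{\mathbf x},\lambda)-q(\hat\lambda)\le\operatorname{av}\sum_j\langle x^j(t),p^j(t)-p^j(\lambda)\rangle+\sum_j\langle\hat x^j,p^j(\hat\lambda)-\bar p^j\rangle.$$

The vector $p^j(\hat\lambda)-\bar p^j$ vanishes outside block $j$, where it equals $-\sum_l\bar p^l_j$. The last sum is therefore $-\langle\omega,\sum_l\bar p^l\rangle$ with $\omega_i:=\hat x^i_i$. The claim follows from $\sum_jp^j(\lambda)=0$. □

The next two lemmas concern one stage and one block $i$.

**Lemma 3.** For every agent $j$ and every $y\in\mathbb R^{n_i}$,

$$\sum_{t=0}^{K-1}\langle\tilde x^j(t),y^j(t)-y\rangle\le\sum_{t=0}^{K-2}\langle\xi^j(t),y^j(t+1)-y\rangle+\frac{\|y\|^2}{2\eta_{ij}}+\frac{\eta_{ij}}2\sum_{t=0}^{K-1}\|\tilde x^j(t)\|^2.$$

**Proof.** Drop the indices $i,j$. For $t\le K-2$, the update (4) gives

$$\langle\tilde x(t)-\xi(t),y(t+1)-y\rangle=\frac{\|y(t)-y\|^2-\|y(t+1)-y\|^2-\|y(t)-y(t+1)\|^2}{2\eta}.$$

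Apply $\langle\tilde x(t),b\rangle\le\frac\eta2\|\tilde x(t)\|^2+\frac1{2\eta}\|b\|^2$ with $b=y(t)-y(t+1)$ for $t\le K-2$, and with $b=y(K-1)-y$ for $t=K-1$. The sum of all these relations telescopes to the claim. □

We will use the Cauchy–Schwarz inequality in the form

$$\frac{\|\sum_jb_j\|^2}{\sum_jz_j}\le\sum_j\frac{\|b_j\|^2}{z_j},\qquad z_j>0.\tag{7}$$

**Lemma 4.** For every $\lambda$ and every $\omega\in\mathbb R^{n_i}$,

$$\sum_{t=0}^{K-2}\sum_j\langle\xi^j(t)-\omega,\;y^j(t+1)-p^j_i(\lambda)\rangle\le\sum_{j\ne i}\frac{\tau_{ij}}2\left(\frac{\|\lambda_{ij}\|^2}{z_{ij}}+z_{ij}\|\omega\|^2\right).$$

**Proof.** Let $J_{jl}(t):=u_{jl}(t)-Z_{jl}\xi^j(t)$. By (4),

$$y^j(t+1)=\sum_lJ_{jl}(t),\qquad v_{jl}(t)=Z_{jl}\xi^j(t)-J_{jl}(t).$$

If $l$ is the parent of $j$, let $\Lambda_{jl}=-\Lambda_{lj}$ be the sum of $\lambda_{ij'}$ over the subtree rooted at $j$. Then $p^j_i(\lambda)=\sum_l\Lambda_{jl}$ for every $j$, including the root. With $u^\circ_{jl}:=Z_{jl}\omega+\Lambda_{jl}$, polarization gives

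$$\langle\xi^j(t)-\omega,J_{jl}(t)-\Lambda_{jl}\rangle=\frac{\|u_{jl}(t)-u^\circ_{jl}\|^2-\|v_{jl}(t)-u^\circ_{lj}\|^2}{4Z_{jl}}.$$

Sum over $t$ and over both ends of an edge. For $t\ge\delta_{lj}$, the positive term of $u_{jl}(t)$ cancels against the negative term of $v_{lj}(t-\delta_{lj})$. The edge therefore contributes at most

$$\frac{\delta_{lj}\|u^\circ_{jl}\|^2+\delta_{jl}\|u^\circ_{lj}\|^2}{4Z_{jl}}\le\frac{\tau_{jl}}2\left(\frac{\|\Lambda_{jl}\|^2}{Z_{jl}}+Z_{jl}\|\omega\|^2\right).$$

By (7), the bracket is at most the sum of $\|\lambda_{ij'}\|^2/z_{ij'}+z_{ij'}\|\omega\|^2$ over the agents $j'$ below the edge. The lengths of the edges above $j'$ add up to $\tau_{ij'}$, which completes the proof. □

**Lemma 5.** Let

$$E_k(\lambda,\omega):=\frac{\|\lambda-\lambda^{(k)}\|^2}{2\alpha}+\frac\alpha2\sum_iM_{ik}\|\omega_i-c_i^{(k)}\|^2.$$

Then, for all $\lambda$, $\omega$ and $k=1,\dots,m$,

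$$w_k\mathcal R_k\le E_{k-1}-E_k+\frac\alpha2\sum_i\mu_{ik}\left(B_i^2-\|\omega_i\|^2\right).$$

**Proof.** Write $\lambda':=\lambda-\lambda^{(k-1)}$ and $c:=c^{(k-1)}$. In block $i$, sum Lemma 3 over $j$ with $y=p^j_i(\lambda')$, and bound the owner's term $\|p^i_i(\lambda')\|^2/\eta_{ii}$ by (7). Then apply Lemma 4 to $\lambda'$ and $\omega_i-c_i$. Since $\sum_j(y^j(0)-p^j_i(\lambda'))=0$, we obtain

$$\begin{aligned}\sum_{t=0}^{K-1}\sum_j\langle x^j_i(t)-\omega_i,y^j(t)-p^j_i(\lambda')\rangle\le{}&\sum_{j\ne i}\left[\Big(\frac1{\eta_{ij}}+\frac{\tau_{ij}}{2z_{ij}}\Big)\|\lambda'_{ij}\|^2+\frac{\tau_{ij}z_{ij}}2\|\omega_i-c_i\|^2\right]\\&+\sum_{t=0}^{K-1}\sum_j\frac{\eta_{ij}}2\|x^j_i(t)-c_i\|^2.\end{aligned}$$

By (3), block $i$ of $K\mathcal R_k$ equals the left side plus $\sum_{t,j}\eta_{ij}\langle x^j_i(t)-\omega_i,c_i\rangle$. For $x\in X$,

$$\|x_i-c_i\|^2+2\langle x_i-\omega_i,c_i\rangle\le B_i^2-\|\omega_i\|^2+\|\omega_i-c_i\|^2.$$

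Now sum over the blocks, multiply by $w_k/K$, and insert (2). Using $\mu_{ik}+\nu_{ik}\le M_{i,k-1}$, we find

$$0\le E_{k-1}+\frac\alpha2\sum_i\mu_{ik}\left(B_i^2-\|\omega_i\|^2\right)-w_k\mathcal R_k\tag{8}$$

for all $(\lambda,\omega)$. Up to a constant, $\mathcal R_k$ equals the linear function

$$\langle\lambda,\operatorname{av}_kg(\mathbf x(t))\rangle-\Big\langle\omega,\operatorname{av}_k\sum_jp^j(t)\Big\rangle.$$

Hence the right side of (8) is a quadratic function with the same Hessian as $E_k$. By (5), its gradient vanishes at $(\lambda^{(k)},c^{(k)})$. It therefore equals $E_k$ plus its minimum value, which is non-negative. □

We can now state the main convergence theorem.

**Theorem 6.** Let Assumptions 1–4 hold, and let $S^2:=\sum_iB_i^2M_{i0}$. Then, for all $\lambda$,

$$L(\bar{\mathbf x},\lambda)-q(\hat\lambda)\le\frac{\|\lambda\|^2}{2\alpha}+\frac{\alpha S^2}2.\tag{9}$$

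In particular, for $\alpha=R/S$,

$$q^*-q(\hat\lambda)\le RS,\qquad\sum_jf^j(\bar x^j)-f^*\le\frac{RS}2,\qquad\|g(\bar{\mathbf x})\|\le(1+\sqrt2)S.$$

**Proof.** Sum Lemma 5 over $k$, with $\omega$ from Lemma 2. Since $\sum_k\mu_{ik}\le M_{i0}$ and $\|\omega_i\|\le B_i$,

$$M_{i0}\|\omega_i\|^2+\left(B_i^2-\|\omega_i\|^2\right)\sum_k\mu_{ik}\le M_{i0}B_i^2,$$

which proves (9). The first bound follows by taking $\lambda=\lambda^*$, because $L(\bar{\mathbf x},\lambda^*)\ge q^*$. The second follows by taking $\lambda=0$, because $q(\hat\lambda)\le f^*$.

For the third, take $\lambda=\alpha g(\bar{\mathbf x})$ and use $\sum_jf^j(\bar x^j)\ge q^*-R\|g(\bar{\mathbf x})\|$. This gives $\|g(\bar{\mathbf x})\|^2-2S\|g(\bar{\mathbf x})\|\le S^2$. □

For an array $\ell=(\ell_{ij})$, define its root mean square by

$$\bar\ell^{\,2}:=\sum_{(i,j)}B_i^2\ell_{ij}^2\Big/\sum_{(i,j)}B_i^2.$$

**Corollary 7.** Let Assumptions 1–4 hold and $T\ge0$. Choose $m=1$, $K=T+1$, $\rho_{ij1}=2\sqrt K/(2\sqrt K+\tau_{ij})$ and $\alpha=R/S$. After $T$ steps,

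$$q^*-q(\hat\lambda)\le R\Gamma\left(\frac1{\sqrt{T+1}}+\frac{\bar\tau}{2(T+1)}\right).\tag{10}$$

Here $\Gamma\le2G$ and $\bar\tau\le\bar d\le D$. On an undirected network, $\bar\tau=\bar d/2$.

**Proof.** These parameters give $S^2=\sum_{(i,j)}B_i^2(2/\sqrt K+\tau_{ij}/K)^2$. Apply the triangle inequality, Theorem 6 and Lemma 1. □

## 5. COMMUNICATION COST

Following Terelius et al. (2011), we count the scalars sent over links. In an undirected network, each tree consists of $N-1$ links. A step of (4) sends one vector of dimension $n_i$ in each direction over each link of $\mathcal T_i$, which costs $2(N-1)n$ in total. A pause sends two such vectors in each direction and lasts $2\Delta\ge2$ steps. This proves the following.

**Proposition 8.** On an undirected network, the algorithm sends on average at most $2(N-1)n$ scalars per step.

This equals the cost of the algorithm behind (1). On a directed network, the same count holds for end-to-end messages, but relaying them costs more.

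## 6. OPTIMAL CONVERGENCE RATE

By a *method* we mean any measurable procedure of the following kind. At each step $t=0,\dots,T-1$, each agent $j$ chooses a price, and receives a solution and the value of its subproblem. The price may depend on a shared random seed, and on all answers received by agents $l$ at steps $s$ with $s+\delta_{lj}<t$. Finally, up to $T+1$ dual vectors are formed from the seed and all answers. The *error* is the expected value of $q^*-q(\lambda)$ at the best of them.

Message sizes are unrestricted, and a problem includes the rule that selects among subproblem solutions. The definition covers our algorithm, as well as the algorithm and the best-iterate criterion of Terelius et al.

### 6.1 A Variational Formula

For an array $\ell$ of positive lengths and for $Q,r\in\mathbb R^N_+$, let

$$F_T(Q,r):=\sum_{(i,j)}B_i^2\left(\frac{2\sqrt{Q_i}}{\sqrt T}+\frac{\ell_{ij}\sqrt{r_i}}T\right)^2.$$

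This function is concave, non-decreasing and homogeneous of degree one, so $1/F_T$ is convex. Define $\Psi_T(\ell)$ by

$$\frac1{\Psi_T(\ell)^2}:=\inf_Q\int_0^1\frac{ds}{F_T(Q(s),-\dot Q(s))},\tag{11}$$

where $Q:[0,1]\to[0,1]^N$ is absolutely continuous and non-increasing, with $Q(0)=\mathbf 1$. In the hard problems below, $1-Q_i$ is the share of $B_i^2$ that has been spent on exploiting the delays.

Notice that $\Psi_{T'}/\Psi_T$ lies between $1$ and $T/T'$. Moreover,

$$\Gamma\max\left(\frac1{\sqrt T},\frac{\bar\ell}{2T}\right)\le\Psi_T(\ell)\le\Gamma\left(\frac1{\sqrt T}+\frac{\bar\ell}{2T}\right).\tag{12}$$

The left inequality follows by choosing $Q\equiv\mathbf 1$ or $Q=(1-s)\mathbf 1$. The right one follows from Jensen's inequality, which gives $\Psi_T^2\le F_T(\mathbf 1,\mathbf 1)$.

We need two discrete versions of (11). Let $\mathcal Q_m$ be the set of sequences $\mathbf 1=Q^0\ge Q^1\ge\dots\ge Q^m\ge0$, and put $r^k:=m(Q^{k-1}-Q^k)$. Define

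$$I^-(Q):=\frac1m\sum_{k=1}^m\frac1{F_T(Q^{k-1},r^k)},\qquad I^+(Q):=\frac1m\sum_{k=1}^m\frac1{F_T(Q^k,r^k)},$$

and let $I^\pm_m(T)$ be their infima over $\mathcal Q_m$. We will use the scaling identity

$$F_K(Q,r)=mF_{mK}(Q,mr).\tag{13}$$

**Lemma 9.** For $m\ge64$,

$$I_m^-(T)\le\Psi_T^{-2}\le I_m^+(T)\le(1+6m^{-1/6})I_m^-(T).$$

**Proof.** For the first inequality, sample a path at the points $k/m$, and use monotonicity and Jensen's inequality on each interval. For the second, interpolate a sequence linearly.

For the third, let $\epsilon:=m^{-1/6}\le1/2$ and $\bar F:=F_T(\mathbf 1,\mathbf 1)$. Given $Q\in\mathcal Q_m$, set

$$\tilde Q^k:=(1-\epsilon)Q^k+\epsilon\left(1-\frac k{2m}\right)\mathbf 1.$$

Then $I^-(\tilde Q)\le I^-(Q)/(1-\epsilon)\le(1+2\epsilon)I^-(Q)$. All entries of $\tilde Q^k$ and $\tilde r^k$ are at least $\epsilon/2$, so every denominator in $I^\pm(\tilde Q)$ is at least $\epsilon\bar F/2$. Expanding the squares and using $\sqrt a-\sqrt b\le\sqrt{a-b}$ for $a\ge b$, we get

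$$\sum_k\left[F_T(\tilde Q^{k-1},\tilde r^k)-F_T(\tilde Q^k,\tilde r^k)\right]\le\sum_{(i,j)}B_i^2\left(\frac4T+\frac{4\ell_{ij}\sqrt m}{T^{3/2}}\right)\le\sqrt m\,\bar F.$$

Hence $I^+(\tilde Q)-I^-(\tilde Q)\le4/(\epsilon^2\sqrt m\,\bar F)=4\epsilon/\bar F$. Finally, $1/\bar F\le I^-(Q)$ by Jensen's inequality. □

### 6.2 Tuning the Stages

**Lemma 10.** With $\ell=\tau$, the constant in Theorem 6 satisfies

$$\inf_{w,\rho}S^2=\frac1{I_m^-(mK)}.$$

**Proof.** We have

$$S^2=\max_{Q\in\mathcal Q_m}\sum_{i,k}B_i^2\left[\mu_{ik}Q_i^{k-1}+\nu_{ik}(Q_i^{k-1}-Q_i^k)\right].$$

Indeed, the maximum is attained at a zero-one sequence in each block. A drop at index $k$ gives $\nu_{ik}+\sum_{l\le k}\mu_{il}$, and the sequence with no drop gives less than a drop at $m$.

The sum is affine in $Q$, which ranges over a compact convex set, and is continuous and jointly convex in $(w,\rho)$. By the minimax theorem (Sion, 1958), the infimum and the maximum can be exchanged.

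Since $\inf_\rho\{a^2/\rho+b^2/(1-\rho)\}=(a+b)^2$ for $a,b\ge0$, the infimum over $\rho$ is

$$\sum_kw_k^2F_K(Q^{k-1},Q^{k-1}-Q^k).$$

Its infimum over $w$ is $\big(\sum_k1/F_K(Q^{k-1},Q^{k-1}-Q^k)\big)^{-1}$. By (13), this is $1/I^-(Q)$ at horizon $mK$. □

**Remark 3.** The proof shows that tuning is a convex problem. It involves only the radii and the delays, and can be solved in advance.

### 6.3 Hard Problems

In this subsection, $X$ is the product of the balls $\|x_i\|\le B_i$. We take $n_i=\bar n$ if $B_i>0$, and $n_i=0$ otherwise. Empty blocks are omitted from the constructions. The support function of $X$ is $\sigma(p)=\sum_iB_i\|p_i\|$. Let $T^*:=T+\Delta$.

A *hard family of value* $V>0$ consists of vectors $a^j(t)$ for $j\in\mathcal V$ and $0\le t\le T^*$, a vector $a^\infty$, a dual vector $\lambda^\circ$, and numbers $V_j\ge0$ with sum $V$, such that:

- **(H1)** $a^j(t),a^\infty\in(1-\epsilon)X$ for some $\epsilon\in(0,1)$, and $\|\lambda^\circ\|\le R$.
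- **(H2)** $\langle a^j_i(t)-a^\infty_i,a^l_i(s)\rangle=0$ in every block $i$, whenever $s+\delta_{lj}<t$.
- **(H3)** $\langle a^j(t),p^j(\lambda^\circ)\rangle=-V_j$ for all $j$ and $t$.

Padding with zeros preserves these properties when $\bar n$ grows.

**Lemma 11.** Suppose a hard family of value $V$ exists, and let $V'<V$. For all sufficiently large $\bar n$, every method has error at least $V'$ on some problem satisfying Assumptions 1–4 with $G=\Gamma$.

**Proof.** Let $U$ act on the blocks by independent, uniformly distributed orthogonal matrices. Let $\gamma>0$, $C:=V+\max_j\sigma(p^j(\lambda^\circ))$ and $P:=2C/\epsilon$. Define

$$h^j(p):=\max\left\{\sigma(p)-C,\;-V_j,\;\max_{0\le t\le T^*}\left(\langle Ua^j(t),p\rangle-\gamma t\right)\right\}.\tag{14}$$

By (H1), only the first piece is active when $\sigma(p)\ge P$.

We first check that (14) comes from an admissible problem. Since $h^j\le\sigma$, its conjugate is infinite outside $X$. For $x\in X$, the function $\langle p,x\rangle-h^j(p)$ is non-increasing along rays beyond $\sigma(p)=P$. The conjugate therefore agrees on $X$ with

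$$f^j(x):=\max_{\sigma(p)\le P}\left\{\langle p,x\rangle-h^j(p)\right\},$$

which is finite and convex on $\mathbb R^n$. By biconjugation, $h^j$ is the subproblem value of $f^j$. By (H3), each $h^j$ attains its lower bound $-V_j$ at $p^j(U\lambda^\circ)$. Thus $q^*=V$, with maximizer $U\lambda^\circ$, and Assumption 2 holds with $G=\Gamma$.

Let the subproblem return a subgradient of the first active piece, in the order of (14) and with increasing $t$. For $\sigma$ we use a fixed measurable selection.

Consider an *ideal run*, in which the answers at step $t$ are computed with the pieces $t'>t$ deleted from (14). For each output $\lambda$, regard $p^j(\lambda)$ as a price chosen by agent $j$ at step $T^*$. By induction and the triangle inequality for $\delta$, a price $p$ chosen by $j$ at step $t$ depends only on the seed and on the vectors $Ua^l(s)$ with $s<T$ and $s+\delta_{lj}<t$.

Condition on these data, and let $t'\ge t$. By (H2), block $i$ of $U(a^j(t')-a^\infty)$ is uniform on a sphere of radius at most $2B_i$, in a subspace of dimension at least $\bar n-NT$. Hence the conditional mean of $|\langle U(a^j(t')-a^\infty),p\rangle|$ is at most $2\sigma(p)/\sqrt{\bar n-NT}$. By Markov's inequality,

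$$\Pr\left[\sigma(p)\le P,\ \left|\langle U(a^j(t')-a^\infty),p\rangle\right|>\frac\gamma2\right]\le\frac{4P}{\gamma\sqrt{\bar n-NT}}.$$

The number of these events does not depend on $\bar n$. Thus none of them occurs, with probability tending to one uniformly over all methods.

Suppose none occurs. At a step-$t$ price with $\sigma(p)\le P$, no deleted piece exceeds piece $t$. At any other price, only the first piece is active. The true run therefore coincides with the ideal run.

Now let $\lambda$ be an output. If $\sigma(p^j(\lambda))>P$ for some $j$, then $-q(\lambda)\ge P-C-V\ge0$. Otherwise, $\sum_jp^j(\lambda)=0$ gives

$$-q(\lambda)\ge\sum_j\left\langle U(a^j(T^*)-a^\infty),p^j(\lambda)\right\rangle-N\gamma T^*\ge-N\gamma(T^*+1).$$

Since $q^*-q(\lambda)\ge0$ always, the error averaged over $U$ exceeds $V'$ for small $\gamma$ and large $\bar n$. Some fixed $U$ then gives the claim. □

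It remains to construct a family of large value. Each block uses two clocks, which measure the delay from the owner and the delay back to it. This lets all agents share the same hidden directions, whatever their distances.

**Lemma 12.** Let $\ell=d/2$ and $m\ge1$. Put

$$K:=\left\lceil\frac{T^*+1}m\right\rceil,\qquad W:=K+\Delta,\qquad\zeta:=\frac2{\sqrt W}+\frac\Delta W.$$

For sufficiently large $\bar n$, the supremum of the values of hard families is at least

$$\frac R{(1+4\zeta\sqrt m)\sqrt{I_m^+(mW)}}.$$

**Proof.** Fix $Q\in\mathcal Q_m$ with $I^+(Q)<\infty$ at horizon $mW$. Set

$$\theta_{ik}:=\sqrt{Q_i^k},\qquad\beta_{ik}:=\sqrt{Q_i^{k-1}-Q_i^k},\qquad\kappa^2:=\frac{4\zeta}{\sqrt m}.$$

*The vectors.* In block $i$, take orthonormal vectors $o_k$, $e^+_{k,r}$ and $e^-_{k,r}$, for $1\le k\le m$ and $0\le r<W$. Define

$$\Sigma_k(s,s'):=\frac1{\sqrt{2W}}\Big(\sum_{r<s}e^+_{k,r}-\sum_{r<s'}e^-_{k,r}\Big),\qquad\bar e_k:=\frac1{\sqrt{2W}}\sum_r\left(e^+_{k,r}+e^-_{k,r}\right).$$

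Write $t=(k-1)K+t_0$ with $0\le t_0<K$, and say that $t$ lies in window $k$. The clocks of agent $j$ are

$$t^+:=t_0+\Delta-\delta_{ij},\qquad t^-:=t_0+\delta_{ji},$$

and both lie in $\{0,\dots,W-1\}$. Let

$$a^j_i(t):=B_i\Big[\kappa\sum_{k'\le k}o_{k'}+\sum_{k'<k}\beta_{ik'}\Sigma_{k'}(W,W)+\beta_{ik}\Sigma_k(t^+,t^-)\pm\frac{\theta_{ik}}{\sqrt2}\big(e^+_{k,t^+}+e^-_{k,t^-}\big)\Big],$$

with the plus sign for $j=i$ and the minus sign otherwise. Let

$$a_i^\infty:=B_i\sum_{k=1}^m\big[\kappa o_k+\beta_{ik}\Sigma_k(W,W)\big].$$

The summands are orthogonal, and $\sum_{k'\le k}\beta_{ik'}^2+\theta_{ik}^2=1$. Thus all these vectors have squared norm at most

$$B_i^2(1+m\kappa^2)=B_i^2(1+4\zeta\sqrt m).\tag{15}$$

*Property (H2).* The difference $a^j_i(t)-a_i^\infty$ involves only later windows and the vectors $e^\pm_{k,r}$ with $r\ge t^\pm$. Suppose $s+\delta_{lj}<t$. If $s$ lies in an earlier window, orthogonality is immediate. If it lies in window $k$, then $\delta_{ij}\le\delta_{il}+\delta_{lj}$ and $\delta_{li}\le\delta_{lj}+\delta_{ji}$ show that the clocks of agent $l$ at step $s$ satisfy $s^\pm<t^\pm$. This again gives orthogonality.

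*Property (H3).* Put

$$b^0_{ik}:=B_i\Big(\frac{\theta_{ik}}{\sqrt W}+\frac{\beta_{ik}\Delta}{2W}\Big),\qquad b_{ijk}:=B_i\Big(\frac{2\theta_{ik}}{\sqrt W}+\frac{\beta_{ik}d_{ij}}{2W}\Big).$$

Both lie in $[0,\zeta B_i]$. For $t$ in window $k$, all $a^j_i(t)$ are orthogonal to $\bar e_{k'}$ for $k'\ne k$. Since $t^+-t^-=\Delta-d_{ij}$,

$$\langle a^i_i(t),\bar e_k\rangle=b^0_{ik},\qquad\langle a^j_i(t),\bar e_k\rangle=b^0_{ik}-b_{ijk}\quad(j\ne i).$$

Let $B^2:=\sum_iB_i^2$ and $\pi_i:=B_i^2/B^2$, and define

$$\psi_{ijk}:=\frac{b_{ijk}}{\sum_{(i',j')}b_{i'j'k}^2},\qquad Y_{jk}:=\sum_{i\ne j}\psi_{ijk}b_{ijk},\qquad\phi_{ijk}:=\pi_iY_{jk}-\psi_{ijk}b^0_{ik},$$

with $\phi_{ij0}:=0$. Notice that $\sum_jY_{jk}=1$. We choose

$$\lambda^\circ_{ij}:=\sum_k\Big[\psi_{ijk}\bar e_k+\frac{\phi_{ijk}-\phi_{ij,k-1}}{\kappa B_i}\,o_k\Big].$$

In window $k$, this gives

$$\langle a^i_i(t),\lambda^\circ_{ij}\rangle=\pi_iY_{jk},\qquad\langle a^j_i(t),\lambda^\circ_{ij}\rangle=\pi_iY_{jk}-\psi_{ijk}b_{ijk}.$$

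Consequently,

$$-\langle a^j(t),p^j(\lambda^\circ)\rangle=\pi_j(1-Y_{jk})-(1-\pi_j)Y_{jk}+Y_{jk}=\pi_j.$$

So (H3) holds with $V_j=\pi_j$ and total value one.

*Normalization.* By (13),

$$\|\psi\|^2=\sum_k\frac1{F_W(Q^k,Q^{k-1}-Q^k)}=I^+(Q).$$

The Cauchy–Schwarz inequality gives $Y_{jk}^2\le\zeta^2B^2\sum_{i\ne j}\psi_{ijk}^2$. Hence the array $(\phi_{ijk}/B_i)$ has norm at most $2\zeta\|\psi\|$. Taking differences in $k$ at most doubles the norm, so

$$\|\lambda^\circ\|^2\le\left(1+\frac{16\zeta^2}{\kappa^2}\right)\|\psi\|^2=(1+4\zeta\sqrt m)I^+(Q).$$

Multiply the vectors $a$ by $(1-\epsilon)(1+4\zeta\sqrt m)^{-1/2}$, and scale $\lambda^\circ$ to norm $R$. By (15), property (H1) now holds, and the value is at least

$$\frac{(1-\epsilon)R}{(1+4\zeta\sqrt m)\sqrt{I^+(Q)}}.$$

Let $\epsilon\to0$ and optimize over $Q$. □

### 6.4 Matching Bounds

**Theorem 13.** For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, with the following property. Consider any strongly connected network with fixed delays, any radii $B_i$ not all zero, any $R>0$, and any $T\ge C_\varepsilon D$.

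**(a)** The algorithm of Section 3 can be tuned so that, on every problem with these radii satisfying Assumptions 1–4, it returns within $T$ steps a vector $\hat\lambda$ with

$$q^*-q(\hat\lambda)\le(1+\varepsilon)R\,\Psi_T(\tau).$$

**(b)** Let $X$ be the product of balls with these radii, in sufficiently high dimension. Every method has error at least

$$(1-\varepsilon)R\,\Psi_T(d/2)$$

on some problem satisfying Assumptions 1–4 with $G=\Gamma$.

On undirected networks, $\Psi_T(\tau)=\Psi_T(d/2)$. In general, $\Psi_T(\tau)\le2\Psi_T(d/2)$.

**Proof.** Fix $m\ge64$ with $6m^{-1/6}\le\varepsilon/2$. Since $1\le\Delta\le D$, the limits below, taken as $D/T\to0$, are uniform over networks and radii.

For (a), take the largest $K$ for which (6) is at most $T$. Then $mK/T\to1$. Lemmas 9 and 10 give

$$\inf_{w,\rho}S\le\sqrt{1+\varepsilon/2}\;\Psi_{mK}(\tau).$$

Since $\Psi_{mK}/\Psi_T\to1$, the claim follows from Theorem 6.

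For (b), the quantities in Lemma 12 satisfy $mW/T\to1$ and $\zeta\to0$. By Lemma 9,

$$I_m^+(mW)^{-1/2}\ge\frac{\Psi_{mW}(d/2)}{\sqrt{1+\varepsilon/2}}.$$

The claim follows from Lemmas 11 and 12.

The final statements follow from $\tau=d/2$ on undirected networks, and from $\tau\le d$ in general. □

Combining Theorem 13 with (12) shows that both constants in (10) are optimal on undirected networks.

**Corollary 14.** Consider undirected networks with $D/T\to0$, and the problem class of Theorem 13(b). The optimal worst-case error is

$$(1+o(1))\frac{RG}{\sqrt T}\quad\text{if }\ \frac{\bar d}{\sqrt T}\to0,\qquad\qquad(1+o(1))\frac{RG\,\bar d}{4T}\quad\text{if }\ \frac{\bar d}{\sqrt T}\to\infty.$$

In both cases, the single-stage algorithm of Corollary 7 attains it.

## 7. EXAMPLES

### 7.1 Networks with Equivalent Owners

Suppose the network is undirected, and that the delays $(\delta_{ij})_{j\ne i}$ have the same mean $A_1$ and mean square $A_2$ for every $i$ with $B_i>0$. This holds on a ring with equal link delays, and on any undirected network in which one agent owns the whole variable. Let

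$$\varphi(Q,r):=4Q+4A_1\sqrt{Qr}+A_2r,\qquad\chi(H):=\min_{r\ge0}\left\{\frac1{\varphi(1,r)}+Hr\right\}\quad(H>0).$$

**Proposition 15.** Under these conditions, $\Psi_T(\tau)=\Gamma/(2\sqrt{H(T)})$, where $H(t)$ is defined by $\int_0^{H(t)}dh/\chi(h)=t$.

If all delays between distinct agents equal $\delta$, then

$$\Psi_T(\tau)=\frac{2\Gamma\sqrt\vartheta}{\delta(1-\vartheta)^2},$$

where $\vartheta\in(0,1)$ is the unique solution of

$$\frac1\vartheta-1-\ln\vartheta-4\ln\frac2{1+\vartheta}=\frac{4T}{\delta^2}.$$

**Proof.** By concavity, replacing every $Q_i$ by the average with weights $\pi_i$ does not decrease $F_T$. After rescaling time, (11) becomes the scalar problem

$$\Psi_T^{-2}=\frac4{\Gamma^2}\inf_Q\int_0^T\frac{dt}{\varphi(Q,-\dot Q)}.$$

The function $\chi$ is positive, continuous and bounded, and is of order $\sqrt H$ near zero. Thus $H$ is well defined, with $H(0)=0$ and $H'=\chi(H)$.

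Replacing $Q$ by $(1-\epsilon)Q+\epsilon$ shows that the infimum may be taken over paths bounded away from zero. With $r:=-\dot Q/Q$,

$$-\frac d{dt}\frac{H(T-t)}{Q(t)}=\frac{\chi(H)-Hr}Q\le\frac1{\varphi(Q,-\dot Q)}.$$

So the integral is at least $H(T)$. Conversely, let $r(t)$ be the minimizer defining $\chi(H(T-t))$, which is unique and continuous on $[0,T)$ by strict convexity. Then $Q(t)=\exp(-\int_0^tr)$ gives equality above, and its integral is at most $H(T)$.

For equal delays, $\varphi(1,r)=(2+\delta\sqrt r)^2$. With $\vartheta:=\delta\sqrt r/(2+\delta\sqrt r)$, the first-order condition gives

$$H=\frac{\delta^2(1-\vartheta)^4}{16\vartheta},\qquad\chi=\frac{(1-\vartheta)^2(1+\vartheta)}4.$$

Hence

$$\frac{dH}\chi=-\frac{\delta^2}4\left(\frac1{\vartheta^2}+\frac1\vartheta-\frac4{1+\vartheta}\right)d\vartheta,$$

and integrating from $\vartheta=1$ gives the formula. □

For $\delta=2\sqrt T$, we get $\vartheta\approx0.398$ and $\Psi_T\approx1.74\,\Gamma/\sqrt T$. The upper estimate in (12) is $2\Gamma/\sqrt T$. In this intermediate range, the staged algorithm thus has a strictly better leading constant than (10).

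### 7.2 Complete Graph with a Tail

Attach a path of $k=\lfloor N^{1/3}\rfloor$ agents to a complete graph on the remaining agents, with unit link delays and equal radii. Then $D\ge2k$. At most $2kN$ ordered pairs involve the path, and each has $d_{ij}\le2(k+1)$. Hence $\bar d$ is bounded by an absolute constant.

The bound (1) is of order $RG\,N^{1/6}/\sqrt T$ here, and a two-term bound based on the diameter is of order $RG(1/\sqrt T+N^{1/3}/T)$. Corollary 7 gives $O(RG/\sqrt T)$ for every $T\ge1$, with a constant independent of $N$.

## 8. CONCLUSIONS

For a Lipschitz dual function and fixed delays, dual decomposition can be organized so that the delays enter only through an additive term, proportional to their root mean square. On undirected networks this needs no extra communication. For long horizons, the staged algorithm is also optimal there, up to a factor $1+o(1)$, over high-dimensional problems on products of balls. The exact constant remains open for directed networks, and for general feasible sets when the error is measured in terms of $G$. In each case our bounds leave a factor of at most 2.
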